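\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_N}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dmax}{d_{\max}(N)}
\newcommand{\afull}{\alpha^{\mathrm{full}}}
\newcommand{\ahat}{\hat\alpha^{\mathrm{full}}}
\newcommand{\SM}{\Sigma_{MM}}
\newcommand{\SE}{\Sigma_{\epsilon^2MM}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\title{An Elementary Proof of Asymptotic Normality for Treatment Effect Estimation with Observational Network Data}
\author{Claude}
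\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Spohn, Henckel and Maathuis that their adjustment estimator of a global treatment effect is asymptotically normal under network interference and confounding. Given the treatments and adjustment covariates of all units, the design is fixed and the residuals are independent and centered. This makes Stein's method and the truncated factorization of the generic graph unnecessary. The simpler proof also gives a stronger theorem. Fourth moments replace eighth moments, and the maximal degree of the dependency graph on $N$ units may be $o(N)$ instead of $o(N^{1/4})$. The order $o(N)$ is best possible. Identification, consistency and variance estimation follow from the same argument.
\end{abstract}

\noindent\textbf{Keywords:} central limit theorem, interference, least squares, valid adjustment.

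\section{Introduction}

Much of the theory of treatment effect estimation presumes that the outcome of a unit does not react to the treatments of other units \citep{cox}. On a network this often fails: a subsidy paid to one household may change the spending of its neighbors. \citet{shm}, abbreviated SHM below, study such interference in observational data. They regress each outcome on the unit's treatment, on known features of the other units' treatments, and on covariates chosen from a causal graph for a single unit, the generic graph. Their main result (Theorem 4.2) is that the resulting estimator of a global treatment effect is asymptotically normal at the parametric rate. It builds on their theorems on identification (Theorem 3.1) and consistency (Theorem 4.1).

A proof has to deal with two difficulties. First, the generic graph omits all edges between units, so it is not evident that its adjustment sets remove confounding. SHM establish a truncated factorization for this graph by integrating $N-1$ units out of the joint density (their Proposition B.4). They then pass through the adjustment formula to the regression coefficients. Second, the least squares scores of different units are dependent. SHM compare the dependency graphs of several arrays and invoke a normal approximation obtained by Stein's method \citep[Theorem 3.6]{ross}. For this step they require eighth moments and a maximal degree of order $o(N^{1/4})$.

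In this paper we resolve both difficulties by conditioning on the treatments and adjustment covariates of \emph{all} units. Everything that passes between units is then fixed, and what remains is a regression with independent errors. The network matters only for the convergence of sample second moments, where a variance bound suffices. Besides textbook probability, we use only the Markov property of an ordinary directed acyclic graph (DAG), applied to one unit. We invoke no result of SHM and no central limit theorem. The proof shows that all three conditions that SHM add in passing from consistency to normality can be dropped. We read their moment conditions as bounds that are uniform in $N$, as their proofs do. Without such uniformity the theorem is false (Example \ref{ex:moments}).

We know of no earlier proof of the theorem other than that of SHM. The closest argument in spirit is that of \citet{chin}, who studies regression on interference features in randomized experiments. He assumes that the errors are strictly exogenous, independent and homoscedastic. \citet{tong} likewise apply linear model theory under an assumed error structure. Here the errors contain omitted covariates, and their properties must be derived from the graph. Conditioning on all treatments and covariates is also a step in the semiparametric analyses of \citet{laan} and \citet{ogburn}, the latter in combination with Stein's method. Our remaining ingredients are known as well. The d-separation statement and the variance bound have counterparts in SHM, and for the variance bound see also \citet{savje}. Our comparison of characteristic functions is a conditional form of the usual proof of the Lindeberg--Feller theorem \citep[Section 3.4]{durrett}. The treatment of heteroscedastic regression goes back to \citet{eicker} and \citet{white}. Our contribution is to show that these elementary steps suffice.

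Section \ref{sec:prelim} describes the model. Section \ref{sec:ident} contains the conditioning lemma and the identification result. Section \ref{sec:est} states the main theorem and gives two examples on its conditions, and Section \ref{sec:disc} discusses its scope. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Unit $i\in\{1,\dots,N\}$ has a covariate vector $C_i$, a treatment $W_i\in\{0,1\}$ and an outcome $Y_i\in\R$. We write $\bar W$ for the vector of all treatments and $\bar W_{-i}$ for this vector without $W_i$. Dependence on $N$ is mostly suppressed, and $\norm{\cdot}$ is the Euclidean or Frobenius norm. Appendix \ref{app:graph} collects the graphical terms.

\subsection{The Model with Confounding and Interference}

We work with the structural equation model (SEM) in Assumption 2 of SHM.

\begin{ass}\label{ass}
The coordinates of $C_i$ are generated by a recursive SEM, and
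\begin{gather*}
W_i\leftarrow g_W(C_i,\epsilon_{W_i}),\qquad
X_i\leftarrow h_i(\bar W_{-i},I^N),\qquad
O_i\leftarrow W_iX_i,\\
Y_i\leftarrow(1,X_i^T)\alpha_0+(W_i,O_i^T)\alpha_1+C_i^T\gamma+\epsilon_{Y_i}.
\end{gather*}
The network $I^N$ and the $\R^P$-valued feature maps $h_i$ are known and nonrandom. All error terms, including those of the covariates, are centered and jointly independent. Their laws, the coefficients and the equations for $C_i$ and $W_i$ depend on neither $i$ nor $N$.
\end{ass}

SHM compute the features of all units by a common rule, which we do not need. Put
\[
A_i=(1,X_i^T,W_i,O_i^T)^T,\qquad
\alpha=(\alpha_0^T,\alpha_1^T)^T,\qquad
U_i=C_i^T\gamma+\epsilon_{Y_i},
\]
so that $Y_i=A_i^T\alpha+U_i$. With $\xi_i=(C_i,W_i,\epsilon_{Y_i})$, Assumption \ref{ass} gives at once that
\begin{equation}\label{eq:iid}
\xi_1,\dots,\xi_N\text{ are i.i.d., and }X_i\indep\xi_i\text{ for every }i.
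\end{equation}

\subsection{Target Treatment Effects}

For $\theta\in[0,1]$, let $\E_\theta$ denote expectation under the intervention that replaces $\bar W$ by independent $\mathrm{Bern}(\theta)$ variables. For fixed $\pi,\eta\in[0,1]$, the \emph{global treatment effect} is
\[
\tau_N(\pi,\eta)=\avg\big(\E_\pi[Y_i]-\E_\eta[Y_i]\big).
\]
For these expectations to exist, $U_i$ must be integrable, which we assume throughout.

\section{Identification of the Target Treatment Effects}\label{sec:ident}

\subsection{Generic Graphs and Conditioning}

The \emph{generic graph} $\G$ is the DAG of the SEM restricted to the variables of one unit, with the unit index dropped. Its nodes are $X$, $W$, $O$, $Y$ and the individual covariates. From now on, $Z$ is a valid adjustment set relative to $(\{X,W,O\},Y)$ in $\G$, and $Z_i$ is the corresponding subvector of $C_i$. Let
\[
M_i=(A_i^T,Z_i^T)^T,\qquad \F=\sigma(W_1,Z_1,\dots,W_N,Z_N).
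\]
Whatever the network, every $M_i$ is $\F$-measurable.

\begin{lemma}[Conditioning]\label{lem:cond}
Under Assumption \ref{ass}, $U_1,\dots,U_N$ are independent given $\F$, and the law of $U_i$ given $\F$ equals its law given $Z_i$.
\end{lemma}

We write $m(Z_i)=\E[U_i\mid Z_i]$ and $\epsilon_i=U_i-m(Z_i)$. Thus $\epsilon_i$ is a fixed function of $\xi_i$, and the $\epsilon_i$ are independent and centered given $\F$.

\subsection{Identification via Adjustment}

Define the weight vector
\[
w_N=\avg\big(\E_\pi[A_i]-\E_\eta[A_i]\big),
\quad\text{where}\quad
\E_\theta[A_i^T]=\big(1,\E_\theta[X_i^T],\theta,\theta\,\E_\theta[X_i^T]\big).
\]
It can be computed from the feature maps, and its first entry is zero. In the notation of SHM, its two blocks are $\omega_0^N+\omega_1^N$ and $\omega_1^N$.

\begin{thm}[Identification]\label{thm:ident}
Under Assumption \ref{ass}, $\tau_N(\pi,\eta)=w_N^T\alpha$, and for every $i$,
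\begin{equation}\label{eq:ident}
\E[Y_i\mid\mathrm{do}(A_i=a)]=a^T\alpha+\E[m(Z_i)],\qquad
\E[Y_i\mid A_i,Z_i]=A_i^T\alpha+m(Z_i).
\end{equation}
Hence $\alpha$ is the total joint effect of $A_i$ on $Y_i$. It is obtained by adjustment, that is, by averaging the regression function $a^T\alpha+m(z)$ over the law of $Z_i$.
\end{thm}

As always, recovering an effect from the adjustment formula presupposes some overlap. Here it is enough that, for some $i$, no nontrivial linear combination of $X_i$, $W_i$ and $O_i$ is almost surely a function of $Z_i$. The second equation in \eqref{eq:ident} then determines all of $\alpha$ except the intercept, which has weight zero.

\section{Estimation of Target Treatment Effects}\label{sec:est}

\subsection{Interference Dependency Graph}

Let $J_i$ consist of $i$ and of all $l$ such that $W_l$ appears in the equation for $X_i$. The \emph{interference dependency graph} \citep{savje} joins $i\ne j$ when $J_i\cap J_j\ne\emptyset$. This agrees with Definition 4.1 of SHM. Its maximal degree is denoted by $\dmax$. The pair $(\xi_i,X_i)$ is a function of $(\xi_l)_{l\in J_i}$, so the pairs of two nonadjacent units are independent.

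\subsection{Estimating Treatment Effects via Adjustment}

From here on we pad $w_N$ with zeros to the length of $M_i$. The estimator of SHM is
\[
\hat\tau_N(\pi,\eta)=w_N^T\ahat,\qquad
\ahat=\hat\Sigma_N^{-1}\avg M_iY_i,\qquad
\hat\Sigma_N=\avg M_iM_i^T.
\]
With $\hat\epsilon_i=Y_i-M_i^T\ahat$, their variance estimator is
\[
\hat\sigma_N^2=w_N^T\hat\Sigma_N^{-1}\Big(\avg\hat\epsilon_i^2M_iM_i^T\Big)\hat\Sigma_N^{-1}w_N.
\]
The estimators may be defined arbitrarily when $\hat\Sigma_N$ is singular.

\begin{thm}[Asymptotic Normality]\label{thm:main}
Consider a sequence of models satisfying Assumption \ref{ass}, and let $Z$ be a valid adjustment set relative to $(\{X,W,O\},Y)$ in their common generic graph. Suppose that
\begin{enumerate}
\item[i)] $N^{-1}\sum_i\E_\theta[X_i]$ converges for $\theta=\pi$ and $\theta=\eta$,
\item[ii)] $\dmax=o(N)$,
\item[iii)] each $\E[Y_i^4]$ is finite, and $\kappa:=\sup_NN^{-1}\sum_i\E\norm{M_i}^4<\infty$,
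\item[iv)] $N^{-1}\sum_i\E[M_iM_i^T]$ converges to an invertible matrix $\SM$, and
\item[v)] $m(Z_i)=b_0+Z_i^Tb$ for some scalar $b_0$ and vector $b$.
\end{enumerate}
Then the limits $w=\lim_Nw_N$ and $\SE=\lim_NN^{-1}\sum_i\E[\epsilon_i^2M_iM_i^T]$ exist and are finite, and
\[
\sqrt N\big(\hat\tau_N(\pi,\eta)-\tau_N(\pi,\eta)\big)\xrightarrow{d}\mathcal N(0,\sigma^2),
\qquad
\sigma^2=w^T\SM^{-1}\SE\SM^{-1}w.
\]
In particular, $\hat\tau_N(\pi,\eta)-\tau_N(\pi,\eta)\xrightarrow{P}0$. Moreover, $\hat\sigma_N^2\xrightarrow{P}\sigma^2$.
\end{thm}

Theorem \ref{thm:main} contains Theorems 4.1 and 4.2 of SHM, because each of its conditions is implied by those of their consistency theorem. Conditions i), ii) and iv) are their Conditions i), ii) and v). Condition iii) is their fourth moment condition. Their weak law of large numbers uses a moment bound that is uniform over $i$ and $N$, while we only bound the average over $i$. Condition v), with $b_0=0$, follows from their Condition vi), which says that the covariate parents of $Y_i$ have a linear conditional mean given $Z_i$.

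The variance is also the same as theirs. By \eqref{eq:reg} below, $Y_i=M_i^T\afull+\epsilon_i$ with $\E[M_i\epsilon_i]=0$, so $\epsilon_i$ is the population least squares residual that appears in their formula. We do not need the invertibility of each $\E[M_iM_i^T]$. Nor do we assume $\dmax=o(N^{1/4})$, eighth moments or the existence of $\SE$.

Our first example shows that Condition ii) cannot be relaxed to a small linear bound. The second shows that moment conditions must hold uniformly in $N$, both here and in SHM. In both there are no covariates and $\epsilon_{Y_i}\sim\mathcal N(0,1)$.

\begin{example}\label{ex:sharp}
Fix $c\in(0,1)$. Let $W_i\sim\mathrm{Bern}(p)$ with $p=1/3$, and put $q=1-p$. In $I^N$, the first $N-\lfloor cN\rfloor$ units form a directed cycle, and every other unit has unit $1$ as its only parent. Let $X_i$ be the treatment of the parent of $i$. Then $\dmax=\lfloor cN\rfloor+2$ for large $N$. Every $(W_i,X_i)$ is a pair of independent $\mathrm{Bern}(p)$ variables, so all conditions except ii) hold.

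The regression is saturated, and $\hat\tau_N(1,0)$ is the difference of the mean outcomes in the cells $(W_i,X_i)=(1,1)$ and $(0,0)$. Call their sizes $n_{11}$ and $n_{00}$. Given $\bar W$, and when all four cells are nonempty, the scaled error is centered normal with variance $N/n_{11}+N/n_{00}$. By the law of large numbers this variance is $V(W_1)+o_P(1)$, where
\[
V(x)=\frac1{p\{(1-c)p+cx\}}+\frac1{q\{(1-c)q+c(1-x)\}}.
\]
We have $V(0)-V(1)=\phi(p)-\phi(q)$ for the strictly decreasing function $\phi(u)=c/[(1-c)u^2\{(1-c)u+c\}]$, $u>0$. The limit law is therefore a mixture of two centered normal laws with different variances, which is not normal.
\end{example}

\begin{example}\label{ex:moments}
Let $W_i\sim\mathrm{Bern}(1/2)$ and $k=\lceil2\log_2N\rceil$, with $N$ so large that $2k<N$. Give unit $i$ the parents $i-1,\dots,i-k$ modulo $N$, and put $X_i=2^{k/2}W_{i-1}\cdots W_{i-k}$. Then $\dmax=2k=o(N^{1/4})$, and all moments are finite for each $N$. Since $\E[X_i]=2^{-k/2}$, $\E[X_i^2]=1$ and $X_i\indep W_i$, the matrices $\E[M_iM_i^T]=\E[\epsilon_i^2M_iM_i^T]$ are invertible and have an invertible limit. For $\pi=2^{-1/2}$ and $\eta=0$ we get $\E_\pi[X_i]=1$ and $\E_\eta[X_i]=0$. So all conditions of SHM hold if moments are merely required to be finite.

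However, with probability at least $1-N2^{-k}\ge1-1/N$, all $X_i$ vanish. Adding one to the coefficient of $X_i$ leaves the data unchanged on this event and adds one to $\tau_N(\pi,\eta)$. No estimator is consistent in both models.
\end{example}

\section{Discussion}\label{sec:disc}

Lemma \ref{lem:cond} explains why the ordinary sandwich formula is correct on a network. For $i\ne j$ it gives $\E[\epsilon_i\epsilon_jM_iM_j^T]=0$, even when the units are adjacent. The degree condition serves only to make the design stabilize, which fails in Example \ref{ex:sharp}.

Two limitations remain. First, Condition iv) can fail when degrees grow. For instance, the fraction of treated parents becomes collinear with the intercept if all in-degrees diverge. Theorem \ref{thm:main} therefore does not conflict with the slower rate that SHM observe for this feature on denser Erd\H{o}s--R\'enyi networks. Second, the argument uses that units affect one another through their treatments alone. If omitted covariates affected the outcomes of other units, the residuals could stay dependent after conditioning.

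\appendix

\section{Graphical Preliminaries}\label{app:graph}

\noindent\textbf{Blocking.} An interior node of a path in a DAG is a \emph{collider} if both of its edges on the path point into it. A set $Z$ \emph{blocks} the path if some interior noncollider lies in $Z$, or some collider has no descendant in $Z$. Every node counts as its own descendant. The set $Z$ \emph{d-separates} two node sets if it blocks all paths between them.

\medskip
\noindent\textbf{Markov property.} Consider a recursive SEM with independent errors and three disjoint node sets $B$, $B'$ and $Z$ in its DAG. If $Z$ d-separates $B$ from $B'$, then $B\indep B'\mid Z$ \citep{lauritzen,pearl}.

\medskip
\noindent\textbf{Valid adjustment sets.} A path from $\{X,W,O\}$ to $Y$ is \emph{proper} if it meets $\{X,W,O\}$ only in its first node. It is \emph{noncausal} if some edge points against the direction of travel. In $\G$, the criterion of \citet{perkovic} used by SHM reads as follows: $Z$ is a valid adjustment set if it consists of covariates and blocks every proper noncausal path from $\{X,W,O\}$ to $Y$.

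\section{Proofs for Section \ref{sec:ident}}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
Let $H$ be the subgraph of $\G$ induced by $W$ and the covariates. It is the DAG of the ordinary SEM that generates $(C_i,W_i)$, and $W$ has no children in it. Let $B$ be the set of covariates that are parents of $Y$ and lie outside $Z$.

Suppose that a path in $H$ from $W$ to some $V\in B$ is not blocked by $Z$, and append the edge $V\to Y$. The new path in $\G$ is proper. It is noncausal, because its first edge points into $W$. It is still not blocked, because $V$ is a noncollider outside $Z$. This contradicts the validity of $Z$.

The Markov property in $H$ therefore gives $W_i\indep B_i\mid Z_i$. Now $U_i$ is a function of $(B_i,Z_i,\epsilon_{Y_i})$, and $\epsilon_{Y_i}\indep(C_i,W_i)$. Hence $W_i\indep U_i\mid Z_i$. Finally, the triples $(W_i,Z_i,U_i)$ are independent by \eqref{eq:iid}. Given $\F$, the $U_i$ are thus independent, and each has its law given $(W_i,Z_i)$, which is its law given $Z_i$.
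\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
We have $Y_i=A_i^T\alpha+U_i$, and interventions on $\bar W$ or $A_i$ leave $U_i$ unchanged. Taking expectations gives $\tau_N(\pi,\eta)=w_N^T\alpha$ and the first equation in \eqref{eq:ident}. By Lemma \ref{lem:cond}, $\E[Y_i\mid\F]=A_i^T\alpha+m(Z_i)$. Since $(A_i,Z_i)$ is $\F$-measurable, the second equation follows.
\end{proof}

\section{Proofs for Section \ref{sec:est}}

The next lemma is the only place where the dependency graph is used.

\begin{lemma}[Weak Law of Large Numbers]\label{lem:lln}
Suppose that Assumption \ref{ass} and Conditions ii)--iv) hold, and that $\E[f(\xi_1)^2]<\infty$. Then $N^{-1}\sum_i\E[f(\xi_i)M_iM_i^T]$ has a finite limit, and $N^{-1}\sum_if(\xi_i)M_iM_i^T$ converges to it in probability.
\end{lemma}

\begin{proof}
Each entry of $f(\xi_i)M_iM_i^T$ has the form $g(\xi_i)Q_i$. Here $Q_i$ is a product of two entries of $(1,X_i^T)$, and $g(\xi_i)$ is $f(\xi_i)$ times a product of two entries of $(1,W_i,Z_i^T)$. By the Cauchy--Schwarz inequality, $g(\xi_i)$ is integrable. By \eqref{eq:iid},
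\[
\avg\E[g(\xi_i)Q_i]=\E[g(\xi_1)]\cdot\avg\E[Q_i].
\]
This converges by Condition iv), because $Q_i$ is an entry of $M_iM_i^T$.

Fix $L>0$ and put $D_i=g(\xi_i)\mathbf 1\{|g(\xi_i)|\le L\}Q_i$. The covariance of $D_i$ and $D_j$ vanishes for distinct nonadjacent units and is always at most $(\E[D_i^2]+\E[D_j^2])/2$. Since $N^{-1}\sum_i\E[Q_i^2]\le\kappa$, the variance of $N^{-1}\sum_iD_i$ is at most $L^2\kappa(1+\dmax)/N$. Bounding the remainder by \eqref{eq:iid} and $N^{-1}\sum_i\E|Q_i|\le\sqrt\kappa$, we obtain
\begin{multline*}
\E\Big|\avg\big(g(\xi_i)Q_i-\E[g(\xi_i)Q_i]\big)\Big|\\
\le L\sqrt{\frac{\kappa(1+\dmax)}N}
+2\sqrt\kappa\;\E\big[|g(\xi_1)|\mathbf 1\{|g(\xi_1)|>L\}\big].
\end{multline*}
Let $N\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: reduction to a sum.} Let $\afull$ be the vector $(\alpha^T,b^T)^T$ with $b_0$ added to its first entry. Condition v), Lemma \ref{lem:cond} and Theorem \ref{thm:ident} give
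\begin{equation}\label{eq:reg}
Y_i=M_i^T\afull+\epsilon_i,\qquad
\E[\epsilon_i\mid\F]=0,\qquad
\tau_N(\pi,\eta)=w_N^T\afull,
\end{equation}
where the last equation uses that the first entry of $w_N$ is zero. By \eqref{eq:reg} and Condition iii), $\E[\epsilon_i^4]<\infty$. Put $v_i=\E[\epsilon_i^2\mid Z_i]$. It is square integrable by Jensen's inequality and equals $\E[\epsilon_i^2\mid\F]$ by Lemma \ref{lem:cond}, so $\E[v_iM_iM_i^T]=\E[\epsilon_i^2M_iM_i^T]$. Lemma \ref{lem:lln}, with $f(\xi_i)$ equal to $1$, $v_i$ and $\epsilon_i^2$ in turn, shows that $\SE$ exists and that
\begin{equation}\label{eq:lln}
\hat\Sigma_N\xrightarrow{P}\SM,\qquad
\avg v_iM_iM_i^T\xrightarrow{P}\SE,\qquad
\avg\epsilon_i^2M_iM_i^T\xrightarrow{P}\SE.
\end{equation}
Thus $\hat\Sigma_N$ is invertible with probability tending to one, and on that event
\begin{equation}\label{eq:ols}
\sqrt N(\ahat-\afull)=\hat\Sigma_N^{-1}S_N,\qquad
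S_N:=\frac1{\sqrt N}\sum_{j=1}^NM_j\epsilon_j.
\end{equation}
Condition i) gives $w_N\to w$. By Slutsky's theorem, the normal limit follows once we show that $S_N\xrightarrow{d}\mathcal N(0,\SE)$.

\medskip
\emph{Step 2: the limit of the sum.} Fix a vector $t$ and put $T_j=t^TM_j\epsilon_j/\sqrt N$. Given $\F$, the $T_j$ are independent and centered, with variances $s_j^2=(t^TM_j)^2v_j/N$. Let $\psi(u)=\min(u,u^{3/2})$ for $u\ge0$. Taylor's formula gives, for real $x$,
\[
|e^{\ii x}-1-\ii x+x^2/2|\le\psi(x^2),\qquad
|e^{-x^2/2}-1+x^2/2|\le\psi(x^2).
\]
Also, $|\prod_jz_j-\prod_jz_j'|\le\sum_j|z_j-z_j'|$ for complex numbers of modulus at most one. Apply this to $z_j=\E[e^{\ii T_j}\mid\F]$ and $z_j'=e^{-s_j^2/2}$, compare both with $1-s_j^2/2$, and take expectations. This yields
\begin{equation}\label{eq:cf}
\Big|\E\big[e^{\ii t^TS_N}\big]-\E\big[e^{-\frac12\sum_js_j^2}\big]\Big|
\le\sum_{j=1}^N\E\big[\psi(T_j^2)+\psi(s_j^2)\big].
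\end{equation}
To bound the right side, put
\[
R_j=1+\norm{X_j}^2,\qquad K_j=\norm t^2(2+\norm{Z_j}^2)(\epsilon_j^2+v_j).
\]
The variable $K_j$ is a fixed function of $\xi_j$. It is integrable by the Cauchy--Schwarz inequality and independent of $R_j$ by \eqref{eq:iid}. Since $1\le R_j\le\norm{M_j}^2\le R_j(2+\norm{Z_j}^2)$, both $T_j^2$ and $s_j^2$ are at most $R_jK_j/N$. The function $\psi$ is increasing, and $\psi(ru)\le r^2\psi(u)$ for $r\ge1$. Hence the right side of \eqref{eq:cf} is at most
\[
2\sum_{j=1}^N\E[R_j^2]\,\E[\psi(K_1/N)]
\le2\kappa\,\E\big[\min\big(K_1,K_1^{3/2}/\sqrt N\big)\big],
\]
which tends to zero by dominated convergence. By \eqref{eq:lln}, $\sum_js_j^2\xrightarrow{P}t^T\SE t$. Bounded convergence in \eqref{eq:cf} now gives $\E[e^{\ii t^TS_N}]\to\exp(-t^T\SE t/2)$. By L\'evy's continuity theorem, $S_N\xrightarrow{d}\mathcal N(0,\SE)$.

\medskip
\emph{Step 3: the variance estimator.} By \eqref{eq:ols} and Step 2, $\Delta_N:=\norm{\ahat-\afull}\xrightarrow{P}0$. Since $|\hat\epsilon_i-\epsilon_i|\le\Delta_N\norm{M_i}$ and $|\epsilon_i|\norm{M_i}^3\le\epsilon_i^4+\norm{M_i}^4$,
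\[
\Big\lVert\avg(\hat\epsilon_i^2-\epsilon_i^2)M_iM_i^T\Big\rVert
\le(2\Delta_N+\Delta_N^2)\,\avg\big(\epsilon_i^4+\norm{M_i}^4\big).
\]
The last average has expectation at most $\E[\epsilon_1^4]+\kappa$, so the right side tends to zero in probability. Together with \eqref{eq:lln} and $w_N\to w$, this proves $\hat\sigma_N^2\xrightarrow{P}\sigma^2$.
\end{proof}

\end{document}
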